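# Regularized balls, Radon–Nikodym derivatives, and divergences between probability measures on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work presents a differentiation theorem for all atomless Borel probability measures $\mu$ on a separable Hilbert space. Centered balls fail to differentiate even Wiener measure. We use instead random balls that pass through the given point and whose centers are displaced by white noise. In every dimension, such a ball of $\mu$-mass $u$, based at a $\mu$-distributed point, covers each point of the space with probability exactly $u$. It follows that, as $u\to0$, ball averages of $L^p$ functions converge in mean for $1\le p<\infty$, and ratios of ball measures converge in probability to the Radon–Nikodym derivative. The resulting regularized Kullback–Leibler divergence and Rényi divergences of order $0<r<1$ converge to the true ones, finite or infinite. For non-degenerate Gaussian measures and $L^2$ functions we prove almost sure differentiation, with no condition on the eigenvalues of the covariance operator. The sample version of the construction is a $k$-nearest neighbor rule with doubly stochastic weights. When $k\to\infty$ and $k/n\to0$, it is consistent for square integrable regression and for estimating these divergences, under all atomless laws.

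## 1 Introduction

This work studies how Radon–Nikodym derivatives, and the Kullback–Leibler and Rényi divergences built from them, can be recovered from the measures of balls in a Hilbert space $\mathcal H$. Specifically, we give a geometric form to the regularization that Minh [14] applied to divergences between Gaussian measures. In this form it applies to general measures and to the derivatives themselves.

In the finite-dimensional setting, Besicovitch's theorem [4] recovers $d\nu/d\mu$ from the ratios of the measures of small centered balls, for all finite measures $\nu$ and $\mu$. Its statistical counterpart is Stone's theorem [24] on the universal consistency of the $k$-nearest neighbor rule. Both rest on covering lemmas whose constants grow exponentially with the dimension.

In infinite dimensions both theorems fail. Preiss [18] constructed a Gaussian measure that violates the density theorem, while Tišer [25] proved differentiation for Gaussian measures with very rapidly decreasing eigenvalues. The recent paper [1] identifies the relevant spectral condition: the number of covariance eigenvalues in $(t,2t]$ must be bounded in $t$. This excludes Wiener measure on $L^2[0,1]$. The effect of changing the norm is studied in [2]. Preiss, Riss and Tišer [19] found a set of positive Gaussian measure whose relative measure in small balls tends to zero uniformly over all centers. Thus no choice of balls of small radius works in general. The failure of the nearest neighbor rule is analyzed in [6, 17].

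For divergences between Gaussian measures, Minh [14] replaced each covariance operator $C$ by $C+\gamma I$. He proved that, for equivalent measures, the regularized divergences converge to the true ones as $\gamma\to0$. Estimates from samples, for fixed $\gamma$, are given in [15]. These divergences depend only on means and covariances, so they cannot recover the true divergences of general measures.

Adding $\gamma I$ to a covariance amounts to adding white noise of variance $\gamma$ to the random point. The aim of this work is to show that differentiation is restored when this noise is added to the center of the ball, with the original point kept on the boundary.

**Contributions.**

1. We prove an exact covering identity for these balls, valid for every atomless probability measure in every dimension. It takes the place of the lemmas of Besicovitch and Stone, with constant one.
2. For every such measure, we deduce differentiation in mean, convergence in probability to the Radon–Nikodym derivative, and convergence of regularized divergences to the true ones.
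3. For every non-degenerate Gaussian measure, including Wiener measure, we prove almost sure differentiation of $L^2$ functions.
4. We obtain a nearest neighbor rule, computed from the Gram matrix alone, that is consistent for square integrable regression and for divergence estimation under all atomless laws.

All convergence statements refer to the joint law of the point and the noise. We do not prove almost sure convergence for non-Gaussian measures, or for general functions in $L^p$ with $p<2$.

Any measure can also be differentiated along a refining sequence of partitions, and universally consistent rules in infinite dimensions have been built from projections or Voronoi partitions [5, 9, 10]. The present construction uses single balls, and its law depends only on the Hilbert geometry. In the plane, weights based on the angles between Delaunay circles, which are close to our weights for $k=1$, were used for interpolation by Bern and Eppstein [3]. Divergence estimates from the labels of nearest neighbors in $\mathbb R^d$ appear in [16]. Our Gaussian proof uses Stein's square function method [22] and Rota's martingale argument [21]. It also compares ball averages with Gaussian averages, a device used in [23] and [1].

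**Organization.** Section 2 contains the definitions and Section 3 the main theorems. Sections 4 and 5 give the proofs for general measures and for samples. Section 6 treats Gaussian measures, using three technical lemmas proved in Section 7.

**Notation.** Throughout, $\mathcal H$ is a real separable Hilbert space of finite or infinite dimension, and all measures are Borel. We write $\nu_a$ for the part of $\nu$ that is absolutely continuous with respect to $\mu$. The Kullback–Leibler divergence is $D_{\rm KL}(\nu\|\mu)\in[0,\infty]$. With the normalization of [14], the Rényi divergence of order $0<r<1$ is
$$D_{{\rm R},r}(\nu\|\mu)=-\frac1{r(1-r)}\log\int\Big(\frac{d\nu_a}{d\mu}\Big)^r d\mu\in[0,\infty].$$

## 2 Main definitions

### 2.1 Regularized balls

Fix an orthonormal basis $\{e_j\}$ and independent standard normal variables $w_j$. Put $W(x)=\sum_j w_j\langle x,e_j\rangle$ when the series converges, and $W(x)=0$ otherwise. For each $x$ the series converges almost surely. The *white noise* $W$ is a jointly measurable centered Gaussian process with covariance $\langle x,y\rangle$. For $y\ne x$, define the *score*
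$$s(x,y)=\frac{W(y)-W(x)}{\|y-x\|^2}.$$

**Definition 1 (Regularized balls).** For $\gamma>0$, let
$$B^\gamma(x)=\{y:\|y-x\|^2<2\sqrt\gamma\,(W(y)-W(x))\}=\{y\neq x:s(x,y)>1/(2\sqrt\gamma)\}.$$
For an atomless probability measure $\mu$ and $0<u<1$, let
$$R(x,y)=\mu\{z\neq x:s(x,z)>s(x,y)\},\qquad B_u(x)=\{y\ne x:R(x,y)<u\}.$$

In $\mathbb R^d$, $B^\gamma(x)$ is the open ball with center $x+\sqrt\gamma\,w$ that has $x$ on its boundary. If $x$ has covariance $C$, this center has covariance $C+\gamma I$. In infinite dimensions the center lies outside $\mathcal H$. The set $B^\gamma(x)$ is then the limit in measure of the ordinary balls obtained by truncating the series for $W$, whose radii tend to infinity.

From now on, $X$ denotes a random point with law $\mu$, independent of $W$.

### 2.2 Regularized divergences between general measures

**Definition 2 (Regularized Kullback–Leibler and Rényi divergences).** Let $\mu,\nu$ be probability measures with $\mu$ atomless, and put $L_u=\nu(B_u(X))/u$. Define
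$$D^u_{\rm KL}(\nu\|\mu)=\mathbb E[L_u\log L_u],\qquad D^u_{{\rm R},r}(\nu\|\mu)=-\frac1{r(1-r)}\log\mathbb E L_u^r .$$

**Properties of the regularized balls.**

1. Almost surely $\mu(B_u(x))=u$, and $B_u(x)=\{s(x,\cdot)>c\}$ for some $c\in\mathbb R$. With probability at least $1-u$, the threshold for $B_u(X)$ is positive, so that $B_u(X)$ is one of the balls $B^\gamma(X)$. Otherwise it is a half-space or the exterior of a ball. These facts are verified after Lemma 1.
2. The law of the construction does not depend on the basis. The law of $B_u$ is covariant under isometries and dilations of $\mathcal H$.
3. Atoms can be removed by appending an independent uniform coordinate, that is, by passing to $\mathcal H\oplus\mathbb R$. This leaves derivatives, divergences and regression functions unchanged.

## 3 Main theorems

**Theorem 1 (Exact covering identity).** Let $\mu$ be an atomless probability measure on $\mathcal H$. For every $y\in\mathcal H$ and every $0<u<1$,
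$$\mathbb P\big(y\in B_u(X)\big)=u. \tag{1}$$
Consequently, $\mathbb E\,\nu(B_u(X))=u\,\nu(\mathcal H)$ for every finite measure $\nu$.

**Theorem 2 (Limiting behavior of ball averages).** Let $\mu$ be an atomless probability measure on $\mathcal H$.

(i) For $1\le p<\infty$ and $f\in L^p(\mu)$,
$$\lim_{u\to0}\mathbb E\Big[\frac1{\mu(B_u(X))}\int_{B_u(X)}|f(y)-f(X)|^p\,d\mu(y)\Big]=0 .$$

(ii) For every finite measure $\nu$,
$$\lim_{u\to0}\frac{\nu(B_u(X))}{\mu(B_u(X))}=\frac{d\nu_a}{d\mu}(X)\quad\text{in probability}.$$

**Theorem 3 (Limiting behavior of the regularized divergences).** Let $\mu,\nu$ be probability measures on $\mathcal H$ with $\mu$ atomless, and let $0<r<1$. The divergences of Definition 2 are finite and do not exceed the true ones. Moreover, in $[0,\infty]$,
$$\lim_{u\to0}D^u_{\rm KL}(\nu\|\mu)=D_{\rm KL}(\nu\|\mu),\qquad \lim_{u\to0}D^u_{{\rm R},r}(\nu\|\mu)=D_{{\rm R},r}(\nu\|\mu).$$

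Theorem 3 is the counterpart of the limit theorems of [14] for measures that need be neither Gaussian nor equivalent. For Gaussian measures, differentiation also holds almost surely, along the whole family of balls.

**Theorem 4 (Almost sure differentiation of Gaussian measures).** Let $\dim\mathcal H=\infty$ and $\mu=\mathcal N(m,C)$ with $\ker C=\{0\}$. Let $f\in L^2(\mu)$. Then almost surely $\mu(B^\gamma(X))>0$ for all $\gamma>0$, and
$$\lim_{\gamma\to0}\frac1{\mu(B^\gamma(X))}\int_{B^\gamma(X)}|f(y)-f(X)|\,d\mu(y)=0 .$$

**Corollary 1 (Radon–Nikodym derivatives between Gaussian measures).** Let $\mu$ be as in Theorem 4, and let $\nu$ be a Gaussian measure equivalent to $\mu$. Then almost surely
$$\lim_{\gamma\to0}\frac{\nu(B^\gamma(X))}{\mu(B^\gamma(X))}=\frac{d\nu}{d\mu}(X).$$

### 3.1 Example: nearest neighbor estimation on Hilbert spaces

Let $x_0,\dots,x_n$ be distinct points, and let $1\le k<n$. The *$k$ regularized neighbors* of $x_i$ are the $k$ points $x_j$, $j\ne i$, with the largest scores $s(x_i,x_j)$. Put $b_{ii}=0$ and
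$$b_{ij}=\tfrac1k\,\mathbb P(x_j\text{ is one of the $k$ regularized neighbors of }x_i).$$
These weights depend only on the Gram matrix of the points, which is the covariance matrix of $(W(x_i))_i$.

**Theorem 5.** (i) The matrix $(b_{ij})$ is symmetric and doubly stochastic.

Now let $(X_i,V_i)$, $0\le i\le n$, be independent copies of a pair $(X,V)\in\mathcal H\times\mathbb R$, where the law of $X$ is atomless and $\mathbb EV^2<\infty$. Form the weights from $X_0,\dots,X_n$, and put
$$f(x)=\mathbb E[V\mid X=x],\qquad \hat f_i=\sum_jb_{ij}V_j.$$
Suppose that $k\to\infty$ and $k/n\to0$.

(ii) $\mathbb E|\hat f_0-f(X_0)|^2\to0$.

(iii) Suppose that $V$ is uniform on $\{0,1\}$, and that $X$ has law $\nu$ given $V=1$ and law $\mu$ given $V=0$. Then, for $0<r<1$,
$$-\frac1{r(1-r)}\log\Big[\frac2{n+1}\sum_i\hat f_i^{\,r}(1-\hat f_i)^{1-r}\Big]\to D_{{\rm R},r}(\nu\|\mu),$$
$$\frac2{n+1}\sum_i\frac{k\hat f_i}{k+1}\log\frac{k\hat f_i}{k+1-k\hat f_i}\to D_{\rm KL}(\nu\|\mu).$$
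Both limits hold in probability, whether the divergences are finite or infinite.

**Special case.** For binary labels, part (ii) shows that thresholding $\hat f_0$ at $1/2$ attains the Bayes risk in the limit (see [7, Chapter 2]). The ordinary $k$-nearest neighbor classifier does not have this property in infinite dimensions [6, 17].

## 4 Limiting behavior for general measures

In this section we prove Theorems 1, 2 and 3. We first dispose of ties.

**Lemma 1.** Let $G$ be a jointly measurable real process with $\mathbb P(G(y)=G(y'))=0$ for $\mu\otimes\mu$-almost all $(y,y')$. Then almost surely the law of $G$ under $\mu$ is atomless, and $y\mapsto\mu\{G>G(y)\}$ is uniformly distributed on $[0,1]$ under $\mu$.

*Proof.* By Fubini's theorem, almost surely $(\mu\otimes\mu)\{G(y)=G(y')\}=0$. This is the first claim, and the second is the probability integral transform. ∎

Let $\mu$ be atomless. Lemma 1 applies to $G=s(x,\cdot)$, because $s(x,y)=W\big((y-x)/\|y-x\|^2\big)$ almost surely and inversion is injective. Hence $c\mapsto\mu\{s(x,\cdot)>c\}$ is continuous, so $B_u(x)$ is a superlevel set of the score and has mass $u$.

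The lemma also applies to any nonzero multiple of $W$ plus a deterministic Borel function. If the threshold for $B_u(X)$ is not positive, then $\mu\{W>W(X)\}\le u$, an event of probability $u$. This proves Property 1.

The next lemma is the source of the covering identity.

**Lemma 2 (Reflection).** Let $x\ne y$, and let $\sigma$ be a finite measure on $\mathcal H\setminus\{x,y\}$. Then
$$\sigma\{z:s(x,z)>s(x,y)\}\quad\text{and}\quad\sigma\{z:s(y,z)>s(y,x)\}$$
have the same law.

*Proof.* For fixed $z$, the event $s(x,z)>s(x,y)$ coincides almost surely with $W(v_{x,y}(z))>0$, where
$$v_{x,y}(z)=(z-x)-\frac{\|z-x\|^2}{\|y-x\|^2}(y-x).$$
Let $o=(x+y)/2$ and $y-x=2\alpha e$, with $\|e\|=1$ and $\alpha>0$. Write $z-o=z^\perp+te$ with $z^\perp\perp e$. Then
$$v_{x,y}(z)=z^\perp+\Big[t+\alpha-\frac{\|z^\perp\|^2+(t+\alpha)^2}{2\alpha}\Big]e=z^\perp+\frac{\alpha^2-\|z-o\|^2}{2\alpha}\,e .$$
Interchanging $x$ and $y$ changes $e$ to $-e$ and leaves $o$, $\alpha$ and $z^\perp$ fixed. Thus $v_{y,x}$ is the image of $v_{x,y}$ under the reflection in $e^\perp$.

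The Gaussian processes $W\circ v_{x,y}$ and $W\circ v_{y,x}$ therefore have the same covariance. By Fubini's theorem, the two bounded random variables in the statement have the same moments, and hence the same law. ∎

*Proof (of Theorem 1).* Almost surely $X\ne y$. By Lemma 2, applied conditionally on $X$, the variables $R(X,y)$ and $R(y,X)$ have the same law. By Lemma 1, $R(y,X)$ is uniform on $[0,1]$. This proves (1), and integration with respect to $\nu$ gives the second claim. ∎

We next show that the mass of $B_u(X)$ concentrates near $X$.

**Proposition 1 (Localization).** Let $\mu$ be atomless, and let $K$ be a Borel set covered by $M$ ordinary balls of radius $\delta$. For each $0<u<1$ there is an event $\Omega_u$ with
$$\mathbb P(\Omega_u^c)\le\mu(\mathcal H\setminus K)+\sqrt M\,u^{3/8}$$
such that, for every finite measure $\nu$,
$$\mathbb E\big[\mathbf 1_{\Omega_u}\,\nu\{y\in B_u(X):\|y-X\|>8\delta\}\big]\le u^2\,\nu(\mathcal H). \tag{2}$$

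*Proof.* Put $\gamma=4\delta^2/\log(1/u)$ and $\Omega_u=\{\mu(B^\gamma(X))\ge u\}$. On $\Omega_u$ we have $B_u(X)\subset B^\gamma(X)$. For $\|y-x\|>8\delta$, the Gaussian tail bound gives
$$\mathbb P(y\in B^\gamma(x))\le e^{-\|y-x\|^2/(8\gamma)}\le u^2.$$
This proves (2).

For $c\in\mathcal H$, let $G_c(y)=\langle c,y\rangle+\sqrt\gamma\,W(y)-\frac12\|y\|^2$, and put
$$P_c(x)=\mathbb P\big(\mu\{G_c>G_c(x)\}<u\big).$$
By Lemma 1, $\int P_c\,d\mu=u$ for each fixed $c$. Since $B^\gamma(x)=\{G_x>G_x(x)\}$, we also have $\mathbb P(\Omega_u^c)=\int P_x(x)\,d\mu(x)$.

The process $G_x$ is obtained from $G_c$ by shifting the noise by the vector $(x-c)/\sqrt\gamma$. The Cameron–Martin density of this shift has $L^2$ norm $e^{\|x-c\|^2/(2\gamma)}$. For $\|x-c\|\le\delta$, the Cauchy–Schwarz inequality therefore gives
$$P_x(x)\le u^{-1/8}P_c(x)^{1/2}.$$
Partition $K$ into Borel sets $K_1,\dots,K_M$, with $K_i$ within distance $\delta$ of a point $c_i$. Then
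$$\int_KP_x(x)\,d\mu(x)\le u^{-1/8}\sum_{i=1}^M\sqrt{\mu(K_i)\,u}\le\sqrt M\,u^{3/8}.\qquad∎$$

Taking $K$ compact and of measure close to one shows that $\mathbb P(\Omega_u)\to1$ as $u\to0$, for each fixed $\delta$.

Let $Y_u$ be a random point whose conditional law, given $(X,W)$, is $u^{-1}\mu|_{B_u(X)}$. By Theorem 1 and Proposition 1,
$$Y_u\text{ has law }\mu,\qquad\|Y_u-X\|\to0\text{ in probability as }u\to0. \tag{3}$$

*Proof (of Theorem 2).* The expectation in (i) is $\mathbb E|f(Y_u)-f(X)|^p$. For a bounded Lipschitz function $f_0$, (3) gives
$$\limsup_{u\to0}\big(\mathbb E|f(Y_u)-f(X)|^p\big)^{1/p}\le2\|f-f_0\|_{L^p(\mu)}.$$
Such functions are dense in $L^p(\mu)$, which proves (i).

Part (i) with $p=1$ proves (ii) for $\nu_a$. It remains to show that $\nu(B_u(X))/u\to0$ in probability when $\nu\perp\mu$. Given $\epsilon>0$, choose a compact set $F$ with $\mu(F)=0$ and $\nu(\mathcal H\setminus F)<\epsilon^2$. By Theorem 1 and Markov's inequality,
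$$\mathbb P\big(\nu(B_u(X)\setminus F)>\epsilon u\big)\le\epsilon.$$
Choose $\delta>0$ with $\mathbb P(\operatorname{dist}(X,F)\le8\delta)<\epsilon$. By (2),
$$\mathbb P\big(\nu(B_u(X)\cap F)>\epsilon u\big)\le\epsilon+\mathbb P(\Omega_u^c)+u\,\nu(\mathcal H)/\epsilon .$$
Let $u\to0$, and then $\epsilon\to0$. ∎

*Proof (of Theorem 3).* We have $0\le L_u\le1/u$ and $\mathbb EL_u=1$, so both regularized divergences are finite.

By (1), the map $y\mapsto u^{-1}\mathbf 1\{y\in B_u(X)\}\,d\mathbb P$ is a Markov kernel. It sends $\mu$ to $\mathbb P$ and $\nu$ to $L_u\,d\mathbb P$. The regularized divergences are the true divergences between these two images. By the data processing inequality [8], they do not exceed the divergences between $\nu$ and $\mu$.

The family $L_u^r$ is bounded in $L^{1/r}$, hence uniformly integrable. Theorem 2(ii) then gives $\mathbb EL_u^r\to\int(d\nu_a/d\mu)^rd\mu$, which is the Rényi limit.

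For any two probability measures, $rD_{{\rm R},r}$ increases to $D_{\rm KL}$ as $r\uparrow1$, also when $D_{\rm KL}=\infty$ [8]. Therefore
$$\liminf_{u\to0}D^u_{\rm KL}(\nu\|\mu)\ge\lim_{u\to0}rD^u_{{\rm R},r}(\nu\|\mu)=rD_{{\rm R},r}(\nu\|\mu).$$
Letting $r\uparrow1$ completes the proof. ∎

## 5 Limiting behavior of the nearest neighbor estimates

Theorem 5 reduces to the previous section by the following identity.

**Lemma 3.** Let $X_0,\dots,X_n$ be independent with a common atomless law, and define $(X,Y_u)$ from this law. Let $U$ be an independent ${\rm Beta}(k+1,n-k)$ variable. For every Borel function $\phi\ge0$,
$$\mathbb E\sum_jb_{0j}\,\phi(X_0,X_j)=\mathbb E\,\phi(X,Y_U).$$

*Proof.* Given $X_0$, $X_1$ and $W$, the number of $j\ge2$ with $s(X_0,X_j)>s(X_0,X_1)$ is binomial with parameters $n-1$ and $R(X_0,X_1)$. The probability that it is less than $k$ equals the probability that an independent ${\rm Beta}(k,n-k)$ variable $U'$ exceeds $R(X_0,X_1)$. The left hand side is thus
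$$\frac nk\,\mathbb E\big[\phi(X_0,X_1)\mathbf 1\{X_1\in B_{U'}(X_0)\}\big]=\frac nk\,\mathbb E\big[U'\phi(X,Y_{U'})\big].$$
Multiplying the density of $U'$ by $nu/k$ gives the density of $U$. ∎

*Proof (of Theorem 5).* (i) Apply Lemma 2 to $x_i$, $x_j$ and the counting measure on the remaining points. This gives $b_{ij}=b_{ji}$. Ties have probability zero, so each row sums to one.

(ii) Condition on $X_0,\dots,X_n$, and use $b_{0j}\le1/k$ and Jensen's inequality. By Lemma 3 and (3),
$$\mathbb E|\hat f_0-f(X_0)|^2\le\frac1k\,\mathbb E\operatorname{Var}(V\mid X)+\mathbb E|f(Y_U)-f(X)|^2 .$$
Since $\mathbb EU=(k+1)/(n+1)\to0$, the last term tends to zero by Theorem 2(i) and bounded convergence.

(iii) Here $f=d\nu/d(\mu+\nu)$. Put
$$\phi_r(t)=2t^r(1-t)^{1-r},\qquad \phi(t)=2t\log\frac t{1-t},\qquad\phi(1)=\infty.$$
Then $\mathbb E\phi_r(f(X))=\int(d\nu_a/d\mu)^rd\mu$ and $\mathbb E\phi(f(X))=D_{\rm KL}(\nu\|\mu)$.

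Let $\chi$ be continuous on $[0,1]$. By (ii), exchangeability and the law of large numbers,
$$\frac1{n+1}\sum_i\chi(\hat f_i)\to\mathbb E\chi(f(X))\quad\text{in }L^1.$$
The same holds with $\tilde f_i=k\hat f_i/(k+1)$ in place of $\hat f_i$. Taking $\chi=\phi_r$ proves the Rényi limit. Taking $\chi=\min(\phi,M)$ and letting $M\to\infty$ proves the second limit when $D_{\rm KL}=\infty$.

Suppose that $D_{\rm KL}<\infty$, so that $-\log(1-f(X))$ is integrable. We have $\phi(\tilde f_0)\to\phi(f(X_0))$ in probability, and it suffices to upgrade this to convergence in $L^1$. Since $-1\le\phi(t)\le-2\log(1-t)$, we need only show that $-\log(1-\tilde f_0)$ is uniformly integrable.

Let $\bar f=\sum_jb_{0j}f(X_j)$ and $Z=\sum_jkb_{0j}(1-V_j)$. For $t,\beta\in[0,1]$ we have $t^\beta\le1-\beta(1-t)$. Conditionally on $X_0,\dots,X_n$, this gives
$$\mathbb E\frac1{1+Z}=\int_0^1\mathbb E\,t^Z\,dt\le\int_0^1e^{-(1-t)k(1-\bar f)}dt\le\frac1{k(1-\bar f)}.$$
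As $1-\tilde f_0=(1+Z)/(k+1)$, the variable $\Lambda=(1-\bar f)/(1-\tilde f_0)$ has mean at most $2$. By Jensen's inequality,
$$0\le-\log(1-\tilde f_0)\le\log^+\Lambda-\sum_jb_{0j}\log(1-f(X_j)).$$
The first term has an exponential tail, uniformly in $n$. By Lemma 3 and (3), the second is a conditional expectation of a variable with the law of $-\log(1-f(X))$. Both are uniformly integrable. ∎

## 6 Almost sure differentiation of Gaussian measures

In this section we prove Theorem 4 and Corollary 1. We may assume that $m=0$ and that $Ce_j=\lambda_je_j$, with $\lambda_1\ge\lambda_2\ge\dots>0$. Indeed, re-expanding $W$ in another basis changes it only on a $\mu\otimes\mathbb P$-null set.

**Coordinates.** Let $\eta_j=\langle y,e_j\rangle/\sqrt{\lambda_j}$ and $\xi_j=\langle X,e_j\rangle/\sqrt{\lambda_j}$. A *polynomial* is a polynomial in finitely many $\eta_j$, and norms of functions are those of $L^2(\mu)$. Let $D_j=\partial/\partial\eta_j$ and $N_j=D_j^*D_j$. The normalized Hermite polynomials $H_n$, indexed by multi-indices $n$, satisfy $N_jH_n=n_jH_n$. Put
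$$p_j=\frac{\lambda_j}{\lambda_j+\gamma},\qquad q_j=1-p_j,\qquad S=\sum_jp_j,\qquad\Psi=\sum_j\log(1/p_j)\,N_j,$$
$$\zeta_j=\sqrt{p_j}\,\xi_j+\sqrt{q_j}\,w_j,\qquad\omega_j=\sqrt{q_j}\,\xi_j-\sqrt{p_j}\,w_j .$$
Then $S\to\infty$ as $\gamma\to0$, and $q_j\le\log(1/p_j)$. For fixed $\gamma$, the sequences $\zeta$ and $\omega$ are independent and standard Gaussian. A dot denotes $\gamma\,\partial_\gamma$, so that
$$\dot p_j=-p_jq_j,\qquad\dot\zeta_j=-\tfrac12\sqrt{p_jq_j}\,\omega_j,\qquad\dot\omega_j=\tfrac12\sqrt{p_jq_j}\,\zeta_j. \tag{4}$$

**Gaussian averages.** We have $B^\gamma(X)=\{\ell>\ell(X)\}$, where
$$\ell(y)=\frac1\gamma\Big(\langle X,y\rangle+\sqrt\gamma\,W(y)-\frac12\|y\|^2\Big)=\sum_j\Big(\frac{\sqrt{p_j}}{q_j}\zeta_j\eta_j-\frac{p_j}{2q_j}\eta_j^2\Big).$$
Almost surely $\sum_j\lambda_j(\xi_j^2+w_j^2)<\infty$. Hence, for all $\gamma$ and all complex $|z|\le\frac12$,
$$\pi_z(f)=\int fe^{(1+z)\ell}d\mu\Big/\int e^{(1+z)\ell}d\mu$$
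is a bounded linear functional on $L^2(\mu)$, holomorphic in $z$. The denominator does not vanish, by the formula for $\kappa$ below.

For real $z$, $\pi_z$ is a probability measure under which the $\eta_j$ are independent normal variables. Their means are $\rho_j\zeta_j$ and their variances are $q_j/(1+zp_j)=1-\rho_j^2+\varepsilon_j$, where
$$\rho_j=\frac{\sqrt{p_j}\,(1+z)}{1+zp_j},\qquad\varepsilon_j=\frac{p_jq_j\,z(1+z)}{(1+zp_j)^2}.$$
Testing on the generating function $e^{t\eta-t^2/2}$ and continuing analytically, we obtain for polynomials $f$
$$\pi_z(f)=(T_{\gamma,z}f)(\zeta),\qquad T_{\gamma,z}=\bigotimes_j\rho_j^{N_j}e^{\varepsilon_jD_j^2/2},\qquad T_{\gamma,0}=e^{-\Psi/2}. \tag{5}$$

Define
$$g=\ell(X)-\pi_0(\ell)=\sum_j\Big(\sqrt{p_jq_j}\,\zeta_j\omega_j-\frac{p_j}2(\omega_j^2-1)\Big),$$
$$v=\sum_j\Big(p_jq_j\zeta_j^2+\frac{p_j^2}2\Big),\qquad\bar v=\mathbb Ev\in[S/2,S].$$
Given $\zeta$, the variable $g$ has the same law as $\ell-\pi_0(\ell)$ under $\pi_0$. Its cumulant generating function is
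$$\kappa(z)=\frac12\sum_j\Big(\frac{z^2p_jq_j\zeta_j^2}{1+zp_j}+zp_j-\log(1+zp_j)\Big),$$
and it satisfies
$$\kappa(0)=\kappa'(0)=0,\qquad\kappa''(z)=v\,(1+O(|z|))\quad\text{for }|z|\le\tfrac12. \tag{6}$$

Fix a sufficiently small absolute constant $a>0$. The constants in $O(\cdot)$ are absolute and independent of $a$, while those in $\lesssim$ depend only on $a$. Fix $\gamma_0$ so small that $S\ge a^{-2}$ for $\gamma\le\gamma_0$. Define the events
$$\mathcal G_\gamma=\{|g|\le a^2S,\ |v-\bar v|\le a^2S\},\qquad\mathcal G=\bigcap_{\gamma\le\gamma_0}\mathcal G_\gamma,$$
and the random seminorm
$$\mathcal M_\gamma f=|\pi_0(f)|+e^{g^2/(5\bar v)}\sup_{|z|\le a}e^{-S|z|^2/11}\,|\pi_z(f)-\pi_0(f)| .$$
Let $A^\gamma f$ be the $\mu$-average of $f$ over $B^\gamma(X)$. Theorem 4 follows from the next two propositions.

**Proposition 2.** Let $\gamma\le\gamma_0$. On $\mathcal G_\gamma$ we have $\mu(B^\gamma(X))>0$, and $A^\gamma f\lesssim\mathcal M_\gamma f$ for all nonnegative $f\in L^2(\mu)$.

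**Proposition 3.** For $f\in L^2(\mu)$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sup_{\gamma\le\gamma_0}(\mathcal M_\gamma f)^2\Big]\lesssim\|f\|^2 .$$
Moreover, $\mathcal M_\gamma f\to|f(X)|$ almost surely on $\mathcal G$ as $\gamma\to0$.

*Proof (of Theorem 4).* Apply both propositions to $|f-c|$ for all rational $c$. Almost surely on $\mathcal G$,
$$\limsup_{\gamma\to0}A^\gamma|f-f(X)|\lesssim\inf_{c\in\mathbb Q}|f(X)-c|=0 .$$
By Lemma 7, $\mathbb P(\mathcal G)\to1$ as $\gamma_0\to0$. The balls increase with $\gamma$, so all of them have positive measure. ∎

*Proof (of Corollary 1).* Apply Theorem 4 to $\min(d\nu/d\mu,M)$ and let $M\to\infty$. This shows that the lower limit of $\nu(B^\gamma(X))/\mu(B^\gamma(X))$ is at least $(d\nu/d\mu)(X)$. The balls $B^\gamma$ do not depend on the measure, and $\nu$ is a non-degenerate Gaussian measure with the same null sets as $\mu$. Interchanging $\mu$ and $\nu$ gives the matching bound for the upper limit. ∎

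### 6.1 Domination of ball averages

*Proof (of Proposition 2).* On $\mathcal G_\gamma$ we have $|g|+2\le3a^2S$ and $v=\bar v\,(1+O(a))$. By (6) and the intermediate value theorem, there is a real $\delta$ with
$$\kappa'(\delta)-\frac1{1+\delta}=g,\qquad|\delta|\le(1+O(a))\frac{|g|+2}{\bar v}\le\frac a2 .$$
Since $S\le2\bar v$ and $2/11<1/5$, it follows that
$$e^{S\delta^2/11}\lesssim e^{g^2/(5\bar v)}. \tag{7}$$

Put $\theta=1+\delta$ and $Q=\theta(\ell(X)-\ell)$. Under $\pi_\delta$, the function $Q$ has mean $-1$ and variance $O(S)$. The measure $e^Qd\pi_\delta$ is a constant multiple of $\mu$. Adding an independent standard exponential variable to $Q$ therefore gives a centered variable with density
$$h(t)=\pi_\delta\big(e^{Q-t}\mathbf 1\{Q<t\}\big)={\rm const}\cdot e^{-t}\mu\{Q<t\}.$$

This density is log-concave. To see this, apply Prékopa's theorem on marginals [20] to the partial sums of $Q$, which are convex in $\eta$, and pass to the limit. A log-concave density on $\mathbb R$ with mean zero and variance one is at least $1/8$ at the origin [13, Lemma 5.5]. Thus $h(0)\gtrsim S^{-1/2}$. In particular $\mu(B^\gamma(X))>0$, and
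$$A^\gamma f=\frac{\pi_\delta(fe^Q\mathbf 1\{Q<0\})}{h(0)}\lesssim\sqrt S\;\pi_\delta\big(fe^Q\mathbf 1\{Q<0\}\big).$$

With $b=a/4$, we have for all real $t$
$$e^t\mathbf 1\{t<0\}\lesssim\frac{4(bt-\sin bt)}{t^3}=\int_{-b}^b(b-|\tau|)^2e^{i\tau t}d\tau .$$
Furthermore, $\pi_\delta(fe^{i\tau Q})=\pi_\delta(e^{i\tau Q})\,\pi_{\delta-i\theta\tau}(f)$. By (6), for $|\tau|\le b$,
$$|\pi_\delta(e^{i\tau Q})|=e^{\operatorname{Re}\kappa(\delta-i\theta\tau)-\kappa(\delta)}\le e^{-S\theta^2\tau^2/5}.$$
Since $f\ge0$, these bounds combine to give
$$A^\gamma f\lesssim\sqrt S\int_{-a/2}^{a/2}e^{-S\tau^2/5}\,|\pi_{\delta+i\tau}(f)|\,d\tau .$$
By (7) and the definition of $\mathcal M_\gamma$, we have $|\pi_{\delta+i\tau}(f)|\lesssim e^{S\tau^2/11}\mathcal M_\gamma f$. Integrating in $\tau$ completes the proof. ∎

### 6.2 The maximal inequality

For a polynomial $f$, let $m_\gamma^2=\langle\Psi e^{-a\Psi}f,f\rangle$. If $\vartheta=\sum_jn_j/\lambda_j$, then the eigenvalue $\psi$ of $\Psi$ on $H_n$ satisfies $\log(1+\gamma\vartheta)\le\psi\le\gamma\vartheta$. Hence $\psi e^{-a\psi}\lesssim\min\{\gamma\vartheta,(\gamma\vartheta)^{-a/2}\}$, and
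$$\int_0^\infty m_\gamma^2\,\frac{d\gamma}\gamma\lesssim\|f\|^2. \tag{8}$$

**Lemma 4.** Let $f$ be a polynomial, $|z|\le2a$, and $F=(T_{\gamma,z}-T_{\gamma,0})f$. Then
$$\|(1+\Psi)F\|+\|\dot F\|\lesssim e^{S|z|^2/14}\,m_\gamma .$$

*Proof.* Replace $\gamma$ in (5) by $\gamma e^\sigma$, with complex $|\sigma|\le a$. The symbols $p_j,q_j,S,\Psi$ keep their values at $\gamma$. The new parameters satisfy
$$\rho_j=\sqrt{p_j}\,(1+O(aq_j)),\qquad\varepsilon_j=p_jq_jz\,(1+O(a)).$$
Since $Dr^N=r\,r^ND$ for each scalar $r$, we can write $T_{\gamma e^\sigma,z}=e^{-a\Psi}\widetilde T_ze^{-a\Psi}$. Here $\widetilde T_z$ has the form (5), with parameters $\tilde\rho_j=p_j^{-2a}\rho_j$ and $\tilde\varepsilon_j=p_j^{-2a}\varepsilon_j$.

From $p_j^{1-4a}\le1-(1-4a)q_j$ we get
$$1-|\tilde\rho_j|^2\ge q_j(1-O(a))\ge|\tilde\varepsilon_j|,$$
and therefore
$$\frac{|\tilde\varepsilon_j|^2}{1-|\tilde\rho_j|^2}\le(1+O(a))\,p_j^{2-4a}q_j|z|^2\le\Big(\frac14+O(a)\Big)p_j|z|^2 .$$
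By Lemma 5, $\|\widetilde T_z\|\le e^{S|z|^2/15}$.

The relation $Ne^{\varepsilon D^2/2}=e^{\varepsilon D^2/2}(N-\varepsilon D^2)$ gives
$$\partial_z\widetilde T_z=\widetilde T_z\sum_j(\alpha_jN_j+\beta_jD_j^2),$$
where
$$\alpha_j=\frac{\partial_z\tilde\rho_j}{\tilde\rho_j}=O(q_j),\qquad\beta_j=\tfrac12\partial_z\tilde\varepsilon_j-\alpha_j\tilde\varepsilon_j=O(\sqrt{p_j}\,q_j).$$
By Lemma 6, the sum maps $e^{-a\Psi}f$ to a function of norm $\lesssim\sqrt{1+S}\,m_\gamma$. Integrating along the segment from $0$ to $z$ yields
$$\|e^{a\Psi}(T_{\gamma e^\sigma,z}-T_{\gamma e^\sigma,0})f\|\lesssim|z|\sqrt{1+S}\,e^{S|z|^2/15}m_\gamma\lesssim e^{S|z|^2/14}m_\gamma .$$
Setting $\sigma=0$ bounds $(1+\Psi)F$. Cauchy's estimate in $\sigma$ bounds $\dot F$. ∎

*Proof (of Proposition 3).* First let $f$ be a polynomial. We use the elementary inequality
$$\Phi(\gamma)\le\int_{\gamma/e}^{\gamma}(\Phi+|\dot\Phi|)\,\frac{d\gamma'}{\gamma'}, \tag{9}$$
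valid for every nonnegative $C^1$ function $\Phi$.

*Step 1: the term $\pi_0(f)$.* By Mehler's formula,
$$\pi_0(f)=\mathbb E[f(\xi)\mid\zeta],\qquad\mathbb E[\pi_0(f)\mid\xi]=(e^{-\Psi}f)(\xi).$$
If the $\sqrt\gamma\,w_j$ are replaced by independent Brownian motions in $\gamma$, the first conditional expectation becomes a reverse martingale and the second is unchanged. The inequalities of Doob and Jensen then give $\|\sup_\gamma|e^{-\Psi}f|\|\le2\|f\|$.

Let $\Delta=\pi_0(f)-(e^{-\Psi}f)(\xi)$. Then
$$\mathbb E|\Delta|^2=\langle(e^{-\Psi}-e^{-2\Psi})f,f\rangle\le m_\gamma^2.$$
By (4) and $0\le\dot\Psi=\sum_jq_jN_j\le\Psi$,
$$\mathbb E|\dot\Delta|^2\lesssim\langle(\Psi+\Psi^2)e^{-\Psi}f,f\rangle\lesssim m_\gamma^2 .$$
Applying (9) to $|\Delta|^2$ and using (8), we conclude that $\mathbb E\sup_\gamma|\pi_0(f)|^2\lesssim\|f\|^2$. Since $f$ is a polynomial, $\pi_0(f)\to f(X)$ as $\gamma\to0$.

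*Step 2: reduction of the second term.* With $F$ as in Lemma 4, let $U(\gamma,z)=F(\zeta)=\pi_z(f)-\pi_0(f)$. Define
$$\Phi(\gamma)=e^{2g^2/(5\bar v)}\,S\int_{|z|\le2a}|U|^2e^{-S|z|^2/6}\,dA(z),$$
where $dA$ is area measure. Apply the mean value inequality to $|U|^2$ on discs of radius $S^{-1/2}\le a$. Since $1/6<2/11$, it shows that the square of the second term of $\mathcal M_\gamma f$ is $\lesssim\Phi(\gamma)$.

The function $g$ is almost surely $C^1$ in $\gamma$. Indeed, $\ell(X)$ is explicit, and the series for $\pi_0(\ell)$ and for its derivative are locally dominated by multiples of $\sum_j\lambda_j(1+\xi_j^2+w_j^2)$. By (4),
$$\dot g=\tfrac12(v-\bar v)-\tfrac12\sum_jq_j\sqrt{p_jq_j}\,\zeta_j\omega_j,\qquad\dot U=\dot F(\zeta)-\tfrac12\sum_j\sqrt{p_jq_j}\,\omega_j\,D_jF(\zeta). \tag{10}$$
Also $|\dot S|\le S$ and $|\dot{\bar v}|\le S$. Hence
$$\Phi+|\dot\Phi|\lesssim S\int_{|z|\le2a}e^{2g^2/(5\bar v)}\,\Xi\;e^{-S|z|^2/6}dA(z), \tag{11}$$
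where
$$\Xi=\Big(1+S|z|^2+\frac{g^2+\dot g^2}S\Big)|U|^2+|\dot U|^2 .$$

*Step 3: removal of the exponential weight.* Fix $\gamma\le\gamma_0$, and condition on a value of $\zeta$ with $|v-\bar v|\le a^2S$. By (6) and Chernoff's bound,
$$\mathbb P(|g|>t\mid\zeta)\le2\exp\Big(-(1-O(a))\frac{t^2}{2\bar v}\Big),\qquad0\le t\le a^2S .$$
It follows that $\mathbb E[\mathbf 1_{\mathcal G_\gamma}e^{9g^2/(20\bar v)}\mid\zeta]\lesssim1$.

Given $\zeta$, the variable $\Xi$ is a sum of four squared moduli of elements of the Wiener chaos of order at most two in $\omega$. All moments of such elements are comparable [11, Theorem 5.10]. Hölder's inequality with exponents $9/8$ and $9$, followed by (10), therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal G_\gamma}e^{2g^2/(5\bar v)}\,\Xi\mid\zeta\big]\lesssim\mathbb E[\Xi\mid\zeta]\lesssim\Big(1+S|z|^2+\frac{(v-\bar v)^2}S\Big)|F|^2+|\dot F|^2+\sum_jq_j|D_jF|^2,$$
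with the functions on the right evaluated at $\zeta$.

Multiplication by $v-\bar v$ is the operator $\sum_jp_jq_j(D_j^2+D_j^{*2}+2N_j)$. By Lemma 6,
$$\|(v-\bar v)F\|^2\lesssim S\,\|(1+\Psi)F\|^2.$$
Also $\sum_jq_j\|D_jF\|^2\le\langle\Psi F,F\rangle$. Integrating over $\zeta$ and applying Lemma 4, we find
$$\mathbb E\big[\mathbf 1_{\mathcal G_\gamma}e^{2g^2/(5\bar v)}\,\Xi\big]\lesssim(1+S|z|^2)\,e^{S|z|^2/7}m_\gamma^2 .$$
Since $1/7<1/6$, inequalities (11) and (8) give
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_0^{\gamma_0}(\Phi+|\dot\Phi|)\frac{d\gamma}\gamma\Big]\lesssim\|f\|^2 .$$
By (9), this bounds $\mathbb E[\mathbf 1_{\mathcal G}\sup_{\gamma\le\gamma_0}\Phi]$. It also shows that $\Phi(\gamma)\to0$ almost surely on $\mathcal G$. Both claims are now proved for polynomials.

*Step 4: general $f$.* Polynomials are dense in $L^2(\mu)$, and almost surely every $\mathcal M_\gamma$ is a continuous seminorm on $L^2(\mu)$. The maximal inequality thus extends by Fatou's lemma. For any polynomial $f_0$, almost surely on $\mathcal G$,
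$$\limsup_{\gamma\to0}\big|\mathcal M_\gamma f-|f(X)|\big|\le\sup_{\gamma\le\gamma_0}\mathcal M_\gamma(f-f_0)+|f-f_0|(X).$$
Letting $f_0\to f$ proves the limit. ∎

## 7 Miscellaneous technical results

We keep the notation of Section 6.

**Lemma 5.** In one Gaussian variable, suppose that $0<|\rho|<1$ and $|\varepsilon|\le1-|\rho|^2$. Then
$$\|\rho^Ne^{\varepsilon D^2/2}\|_{L^2\to L^2}\le\Big(1-\frac{|\varepsilon|^2}{1-|\rho|^2}\Big)^{-1/4}.$$

*Proof.* Call the operator $T$. Replacing $\rho$ and $\varepsilon$ by their moduli replaces the entries of its Hermite matrix by their moduli. We may therefore assume $\rho,\varepsilon>0$, the case $\varepsilon=0$ being clear.

Identify $H_n$ with $t^n/\sqrt{n!}$. Then $D=d/dt$, $D^*$ is multiplication by $t$, and $\rho^N$ is dilation by $\rho$. Put $c=\varepsilon/(1-\rho^2)$ and $b=1-\varepsilon c$, so that $b\ge\rho^2$. A Gaussian integration shows that $T^*T=e^{\varepsilon t^2/2}\rho^{2N}e^{\varepsilon D^2/2}$ maps the power series $(1+t)e^{ct^2/2}$ to
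$$b^{-1/2}\,(1+\rho^2t/b)\,e^{(\varepsilon+c\rho^4/b)t^2/2}.$$
We have $\rho^2/b\le1$ and $\varepsilon+c\rho^4/b\le\varepsilon+c\rho^2=c$. The image is thus coefficientwise at most $b^{-1/2}(1+t)e^{ct^2/2}$.

The matrix of $T^*T$ is symmetric and nonnegative, and all coefficients of the test series are positive. Schur's test gives $\|T^*T\|\le b^{-1/2}$. ∎

**Lemma 6.** Let $|\beta_j|\le\sqrt{p_j}\,q_j$ and $J=\sum_j\beta_jD_j^2$. For every polynomial $F$,
$$\|JF\|^2\le\langle(S+\Psi)\Psi F,F\rangle,\qquad\|J^*F\|^2\le\|JF\|^2+4\langle\Psi F,F\rangle+2S\|F\|^2 .$$

*Proof.* Let $F_n$ be the Hermite coefficients of $F$, and let $\psi(n)$ be the eigenvalues of $\Psi$. Write $n^j$ for the multi-index $n$ with its $j$th entry increased by two. By the Cauchy–Schwarz inequality,
$$|(JF)_n|^2\le\Big(\sum_jp_jq_j(n_j+1)\Big)\sum_jq_j(n_j+2)|F_{n^j}|^2 .$$
The first factor is at most $S+\psi(n)$, and $\psi(n)\le\psi(n^j)$. Summing over $n$ gives the first bound. The second follows from
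$$JJ^*-J^*J=\sum_j|\beta_j|^2(4N_j+2).\qquad∎$$

**Lemma 7.** Almost surely, $g=o(S)$ and $v-\bar v=o(S)$ as $\gamma\to0$.

*Proof.* Express $\zeta$ and $\omega$ through $\xi$ and $w$. Both quantities become sums of three series of the form $\sum_j\sqrt{p_j}\,b(p_j)Z_j$. Here $b(p)$ is a polynomial in $\sqrt p$ and $\sqrt{1-p}$, and $Z_j$ is $\xi_j^2-1$, $w_j^2-1$ or $\xi_jw_j$.

Let $\lambda_{n+1}\le\gamma<\lambda_n$ and $r_n=\sum_{j>n}\lambda_j$. Then $n+r_n/\gamma\le2S$. The sequence $p_j$ is monotone, $b$ has bounded variation, and $p_j=q_j\lambda_j/\gamma$. Summation by parts bounds the series by a constant times
$$\max_{l\le n}\Big|\sum_{j\le l}Z_j\Big|+\gamma^{-1/2}\sup_{l>n}\Big|\sum_{n<j\le l}\sqrt{\lambda_j}\,Z_j\Big| .$$

The first term is $o(n)$ by the strong law of large numbers. By the inequalities of Doob and Marcinkiewicz–Zygmund [12], the supremum in the second term has eighth moment $O(r_n^4)$. By the Borel–Cantelli lemma, it is at most $n^{1/4}\sqrt{r_n}$ for all large $n$. The second term is therefore $O(S^{3/4})$. ∎
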